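\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sw}{\mathcal{S}_I^K}

\begin{document}

\title{Enclosing the reachable conditional moments of controlled
reaction networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stochastic reaction network driven by a signal that takes
finitely many values and switches at fixed times. Suppose that a finite
truncation of its state space loses probability at most $\varepsilon<1$
by the final time, whatever the signal. Parise, Valcher and Lygeros
proved that the reachable pairs of moments, conditioned on the final
state lying in the truncation, are enclosed by shifted tangent lines
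computed from the truncated system. We give a shorter, self-contained
proof under the same hypotheses. The conditional law dominates the
truncated solution entry by entry, and the theorem follows from this in
one estimate. The resulting shift is at most $(1-\varepsilon)/2$ times
the original one. For truncations with at least two states, it is
optimal in the worst case over networks with arbitrary propensities.
\end{abstract}

\section{Introduction}

Light or chemical inducers can modulate the reaction rates inside a
living cell. Because reactions fire at random, such a signal determines
only the distribution of the molecule counts, which is usually
summarised by a few moments. This distribution solves an infinite system
of differential equations, the chemical master equation (CME)
\cite{gillespie}. The finite state projection (FSP) \cite{fsp} makes the
system computable by retaining a finite set $J$ of states and discarding
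the probability that leaves it. One is thus led to ask:
\begin{center}
\textit{``How far beyond a tangent line of the truncated model can the
moments of the true network, conditioned on $J$, be driven?''}
\end{center}

The main theorem of Parise, Valcher and Lygeros \cite[Theorem~3]{pvl}
gives an explicit bound. It applies to finitely valued signals with
fixed switching times, when the discarded probability is at most
$\varepsilon<1$ for every signal. It is the result that extends their
reachability analysis to arbitrary propensities.

Our proof rests on the fact that truncation lowers the probability of
every state in $J$, whereas conditioning on $J$ raises it. The
conditional law is therefore the truncated solution plus a non-negative
vector, whose mass is exactly the discarded probability. Under the
hypotheses above we obtain the following.
\begin{enumerate}
\item The theorem of \cite{pvl} holds with a shift that is at most
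$(1-\varepsilon)/2$ times the original one. If $|J|\ge2$, no smaller
shift is valid for all networks with arbitrary propensities.
\item A signal that maximises the probability of a target set in the
truncated model is $\varepsilon$-optimal for the true network. The
guarantee in \cite[Theorem~4]{pvl} is $2\varepsilon$.
\end{enumerate}

\subsubsection*{Comparison with the literature}
The only earlier proof of the theorem known to us is the one in
\cite{pvl}; our comparison and numbering refer to the arXiv version.
That proof has four steps: i) it compares exponentials of the infinite
generators with those of their submatrices, following \cite{fsp}; ii) it
derives an $\ell^1$ bound on the FSP error; iii) it bounds each
conditional moment from both sides, paying once for truncation and once
for normalisation; iv) it recombines the bounds, with two cases
according to the sign of the slope. Here step i) becomes a finite
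dimensional differential inequality, and steps ii)--iv) are replaced by
the single estimate \eqref{eq:key}. The mixed integer linear program
(MILP) that computes the tangent lines is taken unchanged from
\cite{pvl}. We verify it so that no result of that paper is assumed.

The individual ingredients are known. For time-homogeneous chains, the
lower bound property of the FSP is proved in \cite{fsp} and belongs to
the classical theory of minimal solutions \cite[Chapter~2]{anderson};
see \cite[Theorem~2.5]{etfsp} for a treatment through exit times. Its
switched version is part of \cite[Proposition~3]{pvl}. We derive it by
the standard comparison argument for positive systems \cite{farina}.
Iwasaki and Hori \cite{iwasaki} use the same kind of monotonicity on the
backward equation to bound moments of uncontrolled networks. That
conditioning on a truncation gives an upper bound on its states is
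noted, for stationary distributions, in \cite[Section~3]{review}.
Assigning a known missing mass to the extreme states is familiar from
contamination models in robust statistics \cite{huber}, and a similar
redistribution underlies the FSP likelihood bounds of \cite{fox}. What
we add is to apply this last device directly to the conditional law, so
that no quotient has to be estimated.

\subsubsection*{Outline}
Section~\ref{sec:tools} defines the tangent hyperplanes and verifies the
MILP. Section~\ref{sec:net} describes the network and compares it with
its truncation. Section~\ref{sec:reach} proves the main theorem and the
optimality of the shift. Section~\ref{sec:single} deals with target
sets, and Section~\ref{sec:gene} evaluates the shift in an example. The
proof of the enclosure consists of Proposition~\ref{prop:order} and
Theorem~\ref{thm:main} alone.

\subsubsection*{Notation}
We write $\N[a,b]$ for the integers from $a$ to $b$, $\one$ for the
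all-ones vector and $e_j$ for the $j$th unit vector. Inequalities and
absolute values act entrywise. A square matrix is \emph{Metzler} if its
off-diagonal entries are non-negative. For a finite vector $c$ we set
$\|c\|_\infty:=\max_j|c_j|$ and
\[
m(c):=\max\{0,\max_j c_j\}.
\]

\section{Tools for switched systems}
\label{sec:tools}

\subsection{The tangent hyperplanes}
Let $A_1,\ldots,A_I\in\R^{n\times n}$, and let $x(t;\sigma)$ be the
solution of
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0 .
\end{equation}

\begin{assumption}\label{ass:sw}
Instants $0=t_0<\cdots<t_{K+1}=T$ are given. The admissible signals form
the finite set $\Sw$ of functions $\sigma$ that take a constant value
$i_k\in\N[1,I]$ on $[t_k,t_{k+1})$, for each $k\in\N[0,K]$.
\end{assumption}

For a direction $c\in\R^n$ put
\begin{equation}\label{eq:v}
v_T(c):=\max_{\sigma\in\Sw}c^\top x(T;\sigma).
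\end{equation}
In the language of the hyperplane method \cite{krogh,pvl}, the
hyperplane $c^\top x=v_T(c)$ is \emph{tangent} to the set of states
reachable at time $T$.

\subsection{Computing the hyperplane constants}
Let $\bar A_i^k:=e^{A_i(t_{k+1}-t_k)}$. The next statement is the linear
case of \cite[Proposition~2]{pvl}, an instance of the big-M method
\cite{bemporad}.

\begin{proposition}[MILP formulation]\label{prop:milp}
Let Assumption~\ref{ass:sw} hold, and let
$\mathbf{M}\ge|x(t_k;\sigma)|$ for all $\sigma\in\Sw$ and
$k\in\N[1,K+1]$. Then $v_T(c)$ is the maximum of $c^\top x_{K+1}$ over
$x_{k+1},\xi_i^k\in\R^n$ and $\beta_i^k\in\{0,1\}$ subject to
\begin{equation}\label{eq:milp}
\begin{gathered}
|\xi_i^k-\bar A_i^kx_k|\le(1-\beta_i^k)\mathbf{M},\qquad
|\xi_i^k|\le\beta_i^k\mathbf{M},\\
\textstyle\sum_{i=1}^I\beta_i^k=1,\qquad x_{k+1}=\sum_{i=1}^I\xi_i^k,
\end{gathered}
\end{equation}
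for all $i\in\N[1,I]$ and $k\in\N[0,K]$.
\end{proposition}

\begin{proof}
The binary variables select one mode $i_k$ for each $k$, that is, a
signal $\sigma$. Suppose that $x_k=x(t_k;\sigma)$, as is true for $k=0$.
The constraints force $\xi_{i_k}^k=\bar A_{i_k}^kx_k$ and $\xi_i^k=0$
for $i\ne i_k$, so $x_{k+1}=x(t_{k+1};\sigma)$. The remaining
inequalities read $|\bar A_i^kx_k|\le\mathbf{M}$, and they hold because
each $\bar A_i^kx_k$ is reachable at time $t_{k+1}$. Thus every signal
gives exactly one feasible point, of value $c^\top x(T;\sigma)$.
\end{proof}

\section{Controlled networks and their truncations}
\label{sec:net}

\subsection{The controlled master equation}
A network with $S$ species and finitely many reactions has a random
state $Z(t)\in\N^S$. Each reaction shifts the state by a fixed vector,
at a finite non-negative rate called its \emph{propensity}. This rate
may be any function of the state that vanishes when the jump would leave
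$\N^S$. Some propensities are multiplied by components of a non-negative
external signal. As in \cite[Assumption~3]{pvl}, the signal takes
finitely many values $u^1,\ldots,u^I$ and changes only at fixed
instants. We can therefore write it as $u^{\sigma(t)}$, with $\sigma$ as
in Assumption~\ref{ass:sw}.

List the states as $z^1,z^2,\ldots$, fix an initial distribution, and
let $P_j(t;\sigma):=\mathbb{P}[Z(t)=z^j]$. The CME is
\begin{equation}\label{eq:cme}
\dot P(t)=F_{\sigma(t)}P(t),
\end{equation}
where, for $j\ne h$, the entry $[F_i]_{jh}$ is the rate of the jump from
$z^h$ to $z^j$ under $u^i$, and the columns of $F_i$ sum to zero. Each
$F_i$ is Metzler and has finitely many non-zero entries in every row.
The functions $P_j$ are continuous, satisfy \eqref{eq:cme} row by row
between switching instants, and obey
\begin{equation}\label{eq:sub}
P(t)\ge0,\qquad \textstyle\sum_jP_j(t)\le1 .
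\end{equation}
Our bounds use no other property of $P$.

\subsection{The truncated system}
Let $J$ be a finite set of indices. We denote by $P_J$ the corresponding
subvector and by $[F_i]_J$ the corresponding principal submatrix. The
FSP of \eqref{eq:cme} is
\begin{equation}\label{eq:fsp}
\dot{\bar P}_J(t)=[F_{\sigma(t)}]_J\bar P_J(t),\qquad
\bar P_J(0)=P_J(0).
\end{equation}
This is a system of the form \eqref{eq:sw}, and we write $\bar v_T(c)$
for its constants \eqref{eq:v}.

If $A$ is a finite Metzler matrix, then $A+a\,\mathrm{Id}\ge0$ for large
$a$, and the exponential series gives
\begin{equation}\label{eq:metzler}
e^{A\tau}=e^{-a\tau}e^{(A+a\,\mathrm{Id})\tau}\ge0,\qquad\tau\ge0 .
\end{equation}
Hence $\bar P_J\ge0$. Since $\one^\top[F_i]_J\le0$, the mass of
$\bar P_J$ never increases, so $\bar P_J\le\one$. Consequently the MILP
\eqref{eq:milp} with $\mathbf{M}=\one$ computes $\bar v_T(c)$.

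\begin{assumption}\label{ass:eps}
The tolerance $\varepsilon\in[0,1)$ satisfies
$\one^\top\bar P_J(T;\sigma)\ge1-\varepsilon$ for all $\sigma\in\Sw$.
\end{assumption}

This is \cite[Assumption~4]{pvl}. The restriction $\varepsilon<1$ is
implicit in the theorem of \cite{pvl}, whose bounds divide by
$1-\varepsilon$. The law of $Z(T)$, conditioned on the states indexed by
$J$, is
\[
\pi(\sigma):=\frac{P_J(T;\sigma)}{\one^\top P_J(T;\sigma)} .
\]

\begin{proposition}[Ordering of the three vectors]\label{prop:order}
Under Assumptions~\ref{ass:sw} and~\ref{ass:eps}, for every
$\sigma\in\Sw$ the vector $\pi(\sigma)$ is well defined and
\[
\bar P_J(T;\sigma)\le P_J(T;\sigma)\le\pi(\sigma).
\]
\end{proposition}

\begin{proof}
Put $\Delta:=P_J-\bar P_J$ and, on $(t_k,t_{k+1})$, put
$A:=[F_{i_k}]_J$. The states outside $J$ contribute non-negative terms
to the rows of \eqref{eq:cme} indexed by $J$. Thus $\dot P_J\ge AP_J$,
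and so $\dot\Delta\ge A\Delta$. By \eqref{eq:metzler},
\[
\frac{d}{dt}\Big[e^{A(t_{k+1}-t)}\Delta(t)\Big]
=e^{A(t_{k+1}-t)}(\dot\Delta-A\Delta)\ge0 .
\]
Hence $\Delta(t_{k+1})\ge e^{A(t_{k+1}-t_k)}\Delta(t_k)$, and induction
from $\Delta(0)=0$ gives $\Delta(T)\ge0$. It follows from
Assumption~\ref{ass:eps} and \eqref{eq:sub} that
$0<\one^\top P_J(T;\sigma)\le1$. Dividing by this number cannot decrease
a non-negative entry.
\end{proof}

\section{Analysis of the reachable moments}
\label{sec:reach}

\subsection{The outer approximation}
Given weight vectors $\bar l^1,\bar l^2\in\R^{|J|}$, define
\[
y_1(\sigma):=(\bar l^1)^\top\pi(\sigma),\qquad
y_2(\sigma):=(\bar l^2)^\top\pi(\sigma),
\]
and let $\mathcal{R}_T^y:=\{(y_1(\sigma),y_2(\sigma))\mid\sigma\in\Sw\}$.
The uncentered conditional moments studied in \cite{pvl} correspond to
non-negative weights. For instance, $\bar l_j^1=z_s^j$ and
$\bar l_j^2=(z_s^j)^2$ give the conditional mean and second moment of
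species $s$.

\begin{theorem}[Outer approximation]\label{thm:main}
Let Assumptions~\ref{ass:sw} and~\ref{ass:eps} hold. For slopes
$\gamma^1,\ldots,\gamma^D\in\R$ put $c^d:=\bar l^2-\gamma^d\bar l^1$ and
$\delta^\star(\gamma^d):=\varepsilon\,m(c^d)$.
\begin{enumerate}
\item The set $\mathcal{R}_T^y$ lies in the intersection, over
$d\in\N[1,D]$, of the half-planes
\[
\{w\in\R^2\mid w_2\le\gamma^dw_1+\bar v_T(c^d)+\delta^\star(\gamma^d)\}.
\]
\item If $\bar l^1,\bar l^2\ge0$, then
$\delta^\star(\gamma^d)\le\frac{1-\varepsilon}{2}\,\delta(\gamma^d)$,
where
\[
\delta(\gamma):=\frac{2\varepsilon}{1-\varepsilon}
\big(\max\{0,-\gamma\}\|\bar l^1\|_\infty+\|\bar l^2\|_\infty\big).
\]
In particular, 1) remains true with $\delta$ in place of $\delta^\star$,
which is \cite[Theorem~3]{pvl}.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\sigma$ and write $\pi:=\pi(\sigma)$ and
$\bar P:=\bar P_J(T;\sigma)$. The vector $\pi-\bar P$ is non-negative by
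Proposition~\ref{prop:order}, and its mass is
$1-\one^\top\bar P\le\varepsilon$. Hence, for every $c\in\R^{|J|}$,
\begin{equation}\label{eq:key}
c^\top\pi=c^\top\bar P+c^\top(\pi-\bar P)
\le\bar v_T(c)+\varepsilon\,m(c).
\end{equation}
For $c=c^d$ the left side is $y_2(\sigma)-\gamma^dy_1(\sigma)$, which
proves~1). For non-negative weights every entry of $c^d$ is at most
$\|\bar l^2\|_\infty+\max\{0,-\gamma^d\}\|\bar l^1\|_\infty$, which
proves~2).
\end{proof}

\begin{remark}
Since $c$ is arbitrary in \eqref{eq:key}, the same estimate gives lower
and vertical bounding lines, and bounding hyperplanes for any number of
conditional moments. As in \cite[Theorem~3]{pvl}, no claim is made about
unconditional moments.
\end{remark}

\subsection{Optimality of the shift}
The estimate \eqref{eq:key} allows all the discarded probability to
return to the state where $c$ is largest. Some networks come arbitrarily
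close to doing so. A better shift would therefore need more information
than $J$, $c$, $T$ and $\varepsilon$.

\begin{proposition}[Worst-case optimality]\label{prop:sharp}
Fix $\Sw$ as in Assumption~\ref{ass:sw}, a finite $J$ with $|J|\ge2$, a
vector $c\in\R^{|J|}$ and $\varepsilon\in[0,1)$. Over all networks with
arbitrary propensities and all initial distributions satisfying
Assumption~\ref{ass:eps}, the supremum of
$\max_{\sigma\in\Sw}c^\top\pi(\sigma)-\bar v_T(c)$ equals
$\varepsilon\,m(c)$.
\end{proposition}

\begin{proof}
The upper bound is \eqref{eq:key}. If $m(c)=0$, it is attained by a
network with zero propensities started in $J$.

Otherwise choose $b\in J$ with $c_b=m(c)$, then $a\in J\setminus\{b\}$
and $h\notin J$. Start at $z^a$ and take two uncontrolled reactions,
each with a propensity supported on one state: $z^a\to z^h$ at rate
$\kappa:=-T^{-1}\ln(1-\varepsilon)$, and $z^h\to z^b$ at rate
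$\theta>0$. For every signal,
\begin{align*}
\bar P_J(T)&=(1-\varepsilon)e_a,\\
P_J(T)&=(1-\varepsilon)e_a+(\varepsilon-P_h(T))e_b .
\end{align*}
So Assumption~\ref{ass:eps} holds and $\bar v_T(c)=(1-\varepsilon)c_a$.
From $\dot P_h\le\kappa-\theta P_h$ and $P_h(0)=0$ we get
$P_h(T)\le\kappa/\theta$. As $\theta\to\infty$, it follows that
$\pi\to(1-\varepsilon)e_a+\varepsilon e_b$, and thus
$c^\top\pi-\bar v_T(c)\to\varepsilon\,m(c)$.
\end{proof}

\section{Analysis of a single cell}
\label{sec:single}

Let $\mathcal{T}$ be a possibly infinite set of target indices. The
probability that a cell ends in the target, and its truncated
counterpart, are
\[
\mathcal{P}_{\mathcal T}(\sigma):=\sum_{j\in\mathcal T}P_j(T;\sigma),
\qquad
\bar{\mathcal P}_{\mathcal T}(\sigma):=
\sum_{j\in\mathcal T\cap J}\bar P_j(T;\sigma).
\]
A maximiser $\bar\sigma^\star$ of $\bar{\mathcal P}_{\mathcal T}$ over
$\Sw$ is obtained from the MILP \eqref{eq:milp} for system
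\eqref{eq:fsp}, with $c$ the indicator vector of $\mathcal T\cap J$.

\begin{theorem}[Target probability]\label{thm:single}
Under Assumptions~\ref{ass:sw} and~\ref{ass:eps},
\[
\mathcal{P}_{\mathcal T}(\bar\sigma^\star)\ge
\max_{\sigma\in\Sw}\mathcal{P}_{\mathcal T}(\sigma)-\varepsilon .
\]
\end{theorem}

\begin{proof}
Extend $\bar P_J(T;\sigma)$ by zeros and subtract it from $P(T;\sigma)$.
The difference is non-negative by Proposition~\ref{prop:order}, and it
has mass at most $\varepsilon$ by \eqref{eq:sub} and
Assumption~\ref{ass:eps}. Thus
$\bar{\mathcal P}_{\mathcal T}\le\mathcal P_{\mathcal T}
\le\bar{\mathcal P}_{\mathcal T}+\varepsilon$, which is the switched
analogue of the bound in \cite[Theorem~2.5(iii)]{etfsp}. For every
$\sigma$ we conclude that
\[
\mathcal P_{\mathcal T}(\sigma)-\varepsilon
\le\bar{\mathcal P}_{\mathcal T}(\sigma)
\le\bar{\mathcal P}_{\mathcal T}(\bar\sigma^\star)
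\le\mathcal P_{\mathcal T}(\bar\sigma^\star).\qedhere
\]
\end{proof}

\section{A gene expression example}
\label{sec:gene}

The model with saturated translation in \cite[Section~VII-B]{pvl} is
truncated to fewer than $6$ mRNA molecules and fewer than $40$ proteins.
We use the tolerance $\varepsilon=2.84\cdot10^{-4}$ reported there,
which we have not recomputed. For the first two protein moments, the
entries of $\bar l^2-\gamma\bar l^1$ are $p(p-\gamma)$ with
$p\in\N[0,39]$. This expression is convex in $p$, so it is largest at an
endpoint, and
\[
\delta^\star(\gamma)=39\,\varepsilon\max\{0,39-\gamma\}.
\]
The original shift is $\delta(\gamma)\approx0.864$ for every
$\gamma\ge0$. The new one is about $0.432$ at $\gamma=0$, about $0.210$
at $\gamma=20$, and zero for $\gamma\ge39$. The MILPs to be solved are
the same in both cases.

\section{Conclusion}

For finitely valued signals with fixed switching times, and a truncation
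that loses probability at most $\varepsilon<1$, we have: i) derived the
outer approximation theorem of \cite{pvl} from the ordering
$\bar P_J\le P_J\le\pi$ and one estimate; ii) reduced its shift to the
worst-case optimum over arbitrary propensities when $|J|\ge2$; and
iii) halved the bound on the loss in the target set problem. The
enclosure uses only that the generators are Metzler and that the total
probability is at most one.

\end{document}
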